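# Exactly optimal tilings for HBL lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a loop nest without dependencies whose $n$ arrays are indexed by linear maps on $\mathbb Z^d$ with no common kernel. The discrete Hölder–Brascamp–Lieb (HBL) inequalities limit a tile that fits in a memory of size $M$ to $\gamma M^{s_{\rm HBL}}$ iterations, for an explicit constant $\gamma$. Demmel and Rusciano constructed parallelepiped tilings within a constant factor of this bound, and left open when $\gamma$ itself can be reached. We settle this question with a decidable test. If the maps pass, we construct parallelepiped tiles with $(1-o(1))\gamma M^{s_{\rm HBL}}$ points. If they fail, then for large $M$ every set that fits in memory misses the bound by a factor $1-\eta$, where $\eta>0$ depends only on $d$ and $n$. For three arrays we find the true leading constant in all cases, with tilings that attain it.

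## 1 Background: HBL Inequalities and Exact Optimality

Let $\phi_1,\dots,\phi_n$ be integer linear maps on $\mathbb Z^d$, $d\ge1$, extended to $V=\mathbb Q^d$. Write $K_i=\ker\phi_i$. We assume $\bigcap_iK_i=0$, since otherwise infinitely many iterations use the same data. An HBL inequality has the form
$$\sum_{x\in V}\prod_i f_i(\phi_ix)\le\prod_i\|f_i\|_{1/s_i}\qquad(f_i\ge0).\tag{1.1}$$
For a subspace $W$ put
$$r_i(W)=\dim\phi_iW,\qquad g_s(W)=\sum_is_ir_i(W)-\dim W.$$
By [CDKSY15, Theorem 2.5 and Proposition 2.2], which build on [BCCT10], inequality (1.1) holds exactly when $s$ lies in the polyhedron
$$\mathcal P(V)=\{s\ge0:\ g_s(W)\ge0\text{ for all }W\subseteq V\}.$$
Such an $s$ is called *feasible*. It gives, for every finite nonempty set $S$,
$$|S|\le\prod_i|\phi_iS|^{s_i}.\tag{1.2}$$

In a loop nest, iteration $x$ uses entry $\phi_ix$ of array $i$. A set $S\subset\mathbb Z^d$ *fits* in memory $M$ if $\sum_i|\phi_iS|\le M$. Let $F(M)$ be the largest size of a set that fits. Upper bounds on $F$ give lower bounds on communication [CDKSY13].

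Let $\sigma(V)$ be the minimum of $1^Ts$ over $\mathcal P(V)$, and let $\mathcal F(V)$ be the polytope of minimizers. We write $\sigma=\sigma(V)$ for $s_{\rm HBL}$. Let $s^*$ be the unique minimizer of $\sum s_i\log s_i$ on $\mathcal F(V)$, and put
$$I=\{i:s_i^*>0\},\qquad c_i=s^*_i/\sigma,\qquad\gamma=\prod_{i\in I}c_i^{s_i^*}.$$
Every point of $\mathcal F(V)$ vanishes outside $I$, because $x\log x$ has slope $-\infty$ at $0$. The vector $c$ is the unique maximizer of $\prod_{i\in I} x_i^{s_i^*}$ on $\{x\ge0:\sum x_i\le1\}$. Hence (1.2) gives $F(M)\le\gamma M^\sigma$.

**Definition 1** ([DR16]). Sets $S(M)$ that tile $\mathbb Z^d$ by translation are *asymptotically optimal* if $|S(M)|=\Theta(M^\sigma)$ and $|\phi_iS(M)|=O(M)$ for all $i$. They are *exactly optimal* if $S(M)$ fits in memory $M$ and $|S(M)|=(1-o(1))\gamma M^\sigma$.

A *parallelepiped* is a set $\{\sum a_jv_j:a_j\in\mathbb Z,\ 0\le a_j<L_j\}$ with independent $v_j\in\mathbb Z^d$ and positive integers $L_j$. It tiles the subgroup generated by the $v_j$, and therefore tiles $\mathbb Z^d$ coset by coset.

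The main theorem of Demmel and Rusciano [DR16] says that asymptotically optimal parallelepipeds always exist. They obtain exact optimality in two special cases and leave its characterization open. We prove the following. The test is given in Definition 5.

**Theorem 2 (Exactness Theorem).** *Assume $\bigcap_iK_i=0$. It is decidable whether the maps pass the exactness test.*

*(a) If they pass, then for some $\delta>0$ and all large $M$ one can construct a parallelepiped that fits in memory $M$ and has $(1-O(M^{-\delta}))\gamma M^\sigma$ points.*

*(b) If they fail, then $F(M)\le(1-\eta)\gamma M^\sigma$ for all $M\ge M_0$, where $\eta>0$ and $M_0$ depend only on $d$ and $n$.*

Part (b) applies to all finite sets, whether or not they tile. Its proof does not give a numerical value of $\eta$, and we claim no running time for the test. As in [DR16], the constants concern tile size. We do not study data retained from one tile to the next.

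## 2 Background: Critical Subspaces and Known Cases

The polyhedron $\mathcal P(V)$ is computable [CDKSY15, Theorem 1.5 and Proposition 2.2]; see [GGOW18, H26] on its complexity. By enumerating subspaces, one can therefore find a finite list whose inequalities define it. The work closest to Theorem 2 is the following.

- Exactly optimal tilings are known for $d$ independent maps of rank one, and for maps of rank $d-1$ with independent kernels [DR16].
- Tilings optimal up to constants, with arbitrary loop bounds, are known for convolutional layers [DD18] and coordinate projections [DD20]. Explicit leading constants for a class of programs are studied in [K+21].
- For coordinate projections, the cases of equality are products [F92], and near equality in uniform cover inequalities is treated in [EFKY16].
- Near extremizers of Young's inequality on torsion-free discrete groups, away from endpoint exponents, concentrate at single points [ChC11].

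We use the critical subspaces of [BCCT08]. A *system* is a finite-dimensional rational vector space with $n$ linear maps; only their kernels matter. A subspace $W$ is a system by restriction. The quotient $V/W$ is a system with kernels $(K_i+W)/W$, and we still call its maps $\phi_i$. It satisfies $r_i(W'/W)=r_i(W')-r_i(W)$.

Fix a feasible $s$, and write $s(A)=\sum_{i\in A}s_i$. A subspace $W$ is *$s$-critical* if $g_s(W)=0$. The *type* of a line $\ell$ is $\{i\in\operatorname{supp}s:\phi_i\ell\ne0\}$. Thus a line of type $A$ is critical exactly when $s(A)=1$.

**Lemma 3 (Critical Subspace Lemma).**

1. *Critical subspaces are closed under sum and intersection. For critical $W,W'$ and $i\in\operatorname{supp}s$,*
$$r_i(W+W')+r_i(W\cap W')=r_i(W)+r_i(W').$$
2. *If $W$ is critical, then $s\in\mathcal P(V/W)$, and $W'/W$ is critical exactly when $W'$ is.*
3. *If $A\subseteq\operatorname{supp}s$ and $s(A)=1$, the lines of type $A$ are the lines in $V_A=\bigcap_{i\in\operatorname{supp}s\setminus A}K_i$. Critical lines of distinct types are independent.*

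*Proof.* Part 1 holds because each $r_i$ is submodular, dimension is modular, and $g_s\ge0$. Part 2 follows from $g_s(W'/W)=g_s(W')$.

A line in $V_A$ has a type that is contained in $A$ and has weight at least $1$, so its type is $A$. The converse is immediate. Finally, the span of a minimal dependent family of critical lines is the direct sum of all but any one of them. Computing $r_i$ of the span by part 1 shows that these lines all have the same type. ∎

## 3 Attaining the Constant by Duality

Call a subspace *essential in $V$* if it is critical for every $s\in\mathcal F(V)$. Equivalently, it is $t$-critical, where $t$ is the average of the vertices of $\mathcal F(V)$.

**Definition 4 (Core).** Let $T(V)$ be the largest subspace that has a complete flag, itself included, of subspaces essential in $V$. The *core* $U$ is the subspace at which the chain $V\supseteq T(V)\supseteq T(T(V))\supseteq\cdots$ stabilizes. At each step, the optimal face is recomputed for the restricted system.

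By Lemma 3, subspaces with such flags are closed under sums, so $T(V)$ is well defined. One finds it by starting from $0$ and adjoining $t$-critical lines of the quotient until none remains. In particular, $V/T(V)$ has no $t$-critical line.

Choose a complete flag $0=U_0\subset\dots\subset U_u=U$ of subspaces essential in $U$, and put
$$A_j=\{i\in I:r_i(U_j)>r_i(U_{j-1})\}.$$

**Definition 5 (Exactness Test).** The maps *pass* if both conditions below hold.

**(T1)** $\sigma(U)=\sigma$, and every point of $\mathcal F(U)$ vanishes outside $I$.

Given (T1), we have $s^*\in\mathcal F(U)$. So every $U_j$ is $s^*$-critical and $s^*(A_j)=1$. Let $\mathcal B$ be the set of types of $s^*$-critical lines of $V/U$.

**(T2)** There are positive reals $b_1,\dots,b_u$ and positive integers $m_A$, $A\in\mathcal B$, such that
$$c_i=\prod_{j:\,i\in A_j}b_j\prod_{A\in\mathcal B:\,i\in A}m_A\qquad(i\in I).\tag{3.1}$$

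We prove Theorem 2 for an arbitrary choice of flag, so the verdict does not depend on that choice. The core will carry the growing sides of the tile. The $m_A$ will be the lengths of sides that stay bounded.

**Proposition 6.** *The exactness test is decidable.*

*Proof.* The core, the flag, (T1) and $\mathcal B$ require only the polyhedra $\mathcal P(\cdot)$ and linear algebra.

The vector $s^*$ is the unique $s\in\mathcal F(V)$ of maximal support such that $\prod_{i\in I}s_i^{z_i}\ge1$ for a set of integer generators $z$ of the tangent cone at $s$. This is the first-order optimality condition, since $1^Tz=0$. On each face it is a semialgebraic condition over $\mathbb Q$. Thus $s^*$ is algebraic and is computable by real quantifier elimination.

Now let $z$ run over an integer basis of the orthogonal complement of the vectors $1_{A_j}$ in $\mathbb R^I$. Given the $m_A$, suitable $b_j$ exist exactly when $\prod_Am_A^{z(A)}=\prod_ic_i^{z_i}$ for all these $z$, and they can then be chosen algebraic. The right sides must be rational. If they are, comparing the exponents of each prime occurring in them leaves finitely many integer programs. ∎

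Condition (T1) provides a dual solution in which interfering directions grow at different rates. We obtain it by combining strict complementarity with the uncrossing step of [DR16].

**Lemma 7 (Separated Basis Lemma).** *Assume (T1). There are a basis $e_1,\dots,e_u\in\mathbb Z^d$ of $U$ and positive rationals $\lambda_j$ with sum $\sigma$ such that:*

1. *For $i\in I$, we have $\sum_{j:\,i\in A_j}\lambda_j=1$.*
2. *For $i\in I\setminus A_j$, the vector $\phi_ie_j$ is an integer combination of vectors $\phi_ie_l$ with $i\in A_l$ and $\lambda_l>\lambda_j$.*
3. *For $i\notin I$, if $(\phi_ie_l)_{l\in\Gamma}$ is independent, then $\sum_{l\in\Gamma}\lambda_l<1$.*

*Proof.* Take a finite list of subspaces that defines $\mathcal P(U)$ and includes $U_1,\dots,U_u$. The dual LP maximizes $\sum_Wy_W\dim W$ over $y\ge0$, subject to
$$C_i(y):=\sum_Wy_Wr_i(W)\le1\quad\text{for all }i.$$
By the Goldman–Tucker theorem [GT56], there is a rational optimal primal-dual pair in which exactly one member of each complementary variable-slack pair is positive. The $U_j$ are essential in $U$, and (T1) holds. So $y_{U_j}>0$ for all $j$, and $C_i(y)<1$ for $i\notin I$.

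Set aside the weights on the $U_j$. After clearing denominators, regard the remaining weights as a multiset of subspaces. Repeatedly replace two incomparable members by their sum and intersection. This preserves the objective, increases no $C_i$, and increases the sum of the squared dimensions. It therefore ends at a chain $\mathbf G$.

Restore the scaling and the weights set aside, and again call the result $y$. It is optimal. Complementary slackness with $s^*$ shows that the members of $\mathbf G$ are $s^*$-critical and that $C_i(y)=1$ for $i\in I$.

Any two flags have a common adapted basis. Choose integer vectors $e_j\in U_j\setminus U_{j-1}$ so that each member of $\mathbf G$ is spanned by some of them. Put
$$\lambda_j=\sum_{W\ni e_j}y_W.$$
Then $\lambda_j\ge y_U>0$ and $\sum\lambda_j=\sigma$. For $\Gamma$ as in part 3, a subspace $W$ contains at most $r_i(W)$ of the $e_l$ with $l\in\Gamma$. Hence $\sum_\Gamma\lambda_l\le C_i(y)<1$.

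Now let $i\in I$, and let $W\ni e_j$ be in the support of $y$. Lemma 3, applied to $W\cap U_j$ and $U_{j-1}$, gives
$$r_i(W\cap U_j)-r_i(W\cap U_{j-1})=1_{A_j}(i).\tag{3.2}$$
So $r_i(W)=\sum_{j:\,e_j\in W}1_{A_j}(i)$, and $C_i(y)=1$ becomes part 1.

For part 2, let $W$ be the smallest member of $\mathbf G\cup\{U\}$ containing $e_j$. By (3.2), $\phi_ie_j$ lies in the span of the $\phi_ie_l$ with $l<j$ and $e_l\in W$. Such an $e_l$ belongs to every supporting subspace that contains $e_j$. It also belongs to $U_l$, which does not contain $e_j$. Hence $\lambda_l>\lambda_j$.

By induction on $j$, we may eliminate the terms with $i\notin A_l$. Finally, replace each $e_j$ by $D^je_j$, where $D$ is a common denominator of all the coefficients. Since $l<j$ in every term, the coefficients become integers. ∎

**Proposition 8.** *Theorem 2(a) holds.*

*Proof.* For $A\in\mathcal B$, choose $f_A\in\mathbb Z^d$ spanning a critical line of type $A$ in $V/U$. By Lemma 3, the $e_j$ and $f_A$ together are independent. If $i\in I\setminus A$, then $\phi_if_A\in\phi_iU$. After scaling $f_A$, each such image is an integer combination of the $\phi_ie_l$ with $i\in A_l$. For a large parameter $N$, define
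$$S=\Big\{\sum_ja_je_j+\sum_Aa_Af_A:\ a_j,a_A\in\mathbb Z,\ 0\le a_j<\lfloor b_jN^{\lambda_j}\rfloor,\ 0\le a_A<m_A\Big\}.\tag{3.3}$$
Take $\delta>0$ smaller than every $\lambda_j$, every positive difference $\lambda_l-\lambda_j$, and every gap $1-\sum_\Gamma\lambda_l$ in Lemma 7(3).

Raise (3.1) to the power $s_i^*$ and multiply over $i$. This gives $\prod b_j\prod m_A=\gamma$, so $|S|=(1-O(N^{-\delta}))\gamma N^\sigma$.

Let $i\in I$. By Lemma 7(2), the image of a point of $S$ has the form
$$\sum_{l:\,i\in A_l}a_l'\,\phi_ie_l+\sum_{A\ni i}a_A\,\phi_if_A,$$
with integers $a'_l=a_l+O(N^{\lambda_l-\delta})$. Lemma 7(1) and (3.1) give $|\phi_iS|\le(1+O(N^{-\delta}))c_iN$.

Let $i\notin I$. Choose a basis $(\phi_ie_l)_{l\in\Gamma}$ of $\phi_iU$ greedily, in order of decreasing $\lambda_l$. Each $\phi_ie_j$ is then a rational combination of basis vectors with $\lambda_l\ge\lambda_j$. Consequently $|\phi_iS|=O(N^{\sum_\Gamma\lambda_l})=O(N^{1-\delta})$.

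Thus $\sum_i|\phi_iS|\le N+O(N^{1-\delta})$. Take $N=M-CM^{1-\delta}$ with $C$ large. ∎

**Corollary 9.** *If $\mathcal F(U)=\mathcal F(V)$, and in particular if $T(V)=V$, the maps pass.*

*Proof.* Condition (T1) is immediate. For any $W\subseteq U$, the rank $r_i(W)$ is at least the number of $j$ with $i\in A_j$ and $W\cap U_j\ne W\cap U_{j-1}$. So every $s\ge0$ supported in $I$, with $s(A_j)=1$ for all $j$, is feasible for $U$. By Lemma 7(1) it is optimal.

Therefore $s^*$ minimizes $\sum s_i\log s_i$ subject to these equations. Lagrange multipliers place $(1+\log s_i^*)_{i\in I}$ in the span of the $1_{A_j}$. That span contains $1_I$, by Lemma 7(1). So (T2) holds with all $m_A=1$. ∎

## 4 Necessity in General

We now show that arbitrary sets approaching $\gamma M^\sigma$ force the test to pass. The main step is to place a positive proportion of such a set in one coset of the core.

### 4.1 Flags from Entropy

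All random variables have finite support. We write $H$ for entropy, $\mathbb I$ for mutual information, and $p_X$ for the law of $X$. For $X$ in a system $V$, let $X_W$ be its class modulo $W$, and put $h(W)=H(X)-H(X_W)$. Then
$$J(W,W'):=h(W+W')+h(W\cap W')-h(W)-h(W')=\mathbb I(X_W;X_{W'}\mid X_{W+W'})\ge0.\tag{4.1}$$
Define the *deficit*
$$\Delta_s(X)=\sum_is_iH(\phi_iX)-H(X).$$
Its nonnegativity for feasible $s$ is the known entropy form of HBL [CC09, BCDZ25]. We need an identity for it, which comes from the Harder–Narasimhan construction applied to $h$.

**Lemma 10 (Entropy Flag Lemma).** *There are a flag $0=G_0\subset\dots\subset G_q=V$ and numbers $\mu_1\ge\dots\ge\mu_q\ge\mu_{q+1}=0$ such that*
$$\nu(W):=\sum_a(\mu_a-\mu_{a+1})\dim(W\cap G_a)$$
*satisfies $h\le\nu$, with equality on the flag. For every $s$,*
$$\Delta_s(X)=\sum_a(\mu_a-\mu_{a+1})g_s(G_a)+\sum_is_i\big(\nu(K_i)-h(K_i)\big).\tag{4.2}$$

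*Proof.* Choose $G_a\supsetneq G_{a-1}$ to maximize
$$\mu_a=\frac{h(G_a)-h(G_{a-1})}{\dim G_a-\dim G_{a-1}}.$$
The maximum exists because $h$ takes finitely many values. The slopes are nonnegative, and maximality makes them nonincreasing. By (4.1),
$$h(W\cap G_a)-h(W\cap G_{a-1})\le h\big((W\cap G_a)+G_{a-1}\big)-h(G_{a-1})\le\mu_a\dim\frac{W\cap G_a}{W\cap G_{a-1}}.$$
Summing gives $h\le\nu$, and equality on the flag holds by construction. Finally substitute $H(X)=\nu(V)$ and $H(\phi_iX)=\nu(V)-h(K_i)$ into the deficit. ∎

We record two further facts for feasible $s$. If $W$ is $s$-critical, the chain rule gives
$$\Delta_s(X)=\Delta_s(X_W)+\mathbb E_\omega\,\Delta_s(X\mid X_W=\omega)+\sum_is_iJ(K_i,W).\tag{4.3}$$
Here $X_W$ lies in the system $V/W$, and the conditioned variables are translated into $W$. All terms are nonnegative.

Also, conditioning on the indicator of an event $E$ increases no $H(\phi_iX)$ and lowers $H(X)$ by at most $\log2$. Hence
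$$\Pr(E)\,\Delta_s(X\mid E)\le\Delta_s(X)+\log2.\tag{4.4}$$

### 4.2 Rigidity

For the rest of Section 4 we consider sequences of systems and variables, with $n$ fixed and the dimension bounded. Fix a nonprincipal ultrafilter. Limits, equalities, and the symbols $O$, $o$, $\sim$ are taken along it, and the sequence index is suppressed.

Any object with finitely many possible values is then constant. This includes dimensions and the polyhedra $\mathcal P(\cdot)$. Sequences of subspaces, identified when they agree for almost all indices, form a modular lattice. The vectors $s$ and $t$ below are fixed. Call $X$ *diffuse* if $\max_xp_X(x)=o(1)$.

The next lemma uses the absence of torsion. It is related to the growth of entropy under addition studied in [T10].

**Lemma 11 (Sumset Lemma).** *There are no variables $Y,Z$ in $\mathbb Q^r$, with $Z$ diffuse, such that*
$$\mathbb I(Y;Z)=o(1),\qquad\mathbb I(Y+Z;Z)=o(1),\qquad\mathbb E\,|\log p_Y(Y)-\log p_Z(Z)|=O(1).$$

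*Proof.* Suppose there are. Pinsker's inequality, applied to both mutual informations, gives
$$\sum_zp_Z(z)\,\|p_Y(\cdot-z)-p_{Y+Z}\|_1=o(1).$$
So there is a set $\Omega$, with $\Pr(Z\in\Omega)=1-o(1)$, on which these norms are at most some $\varepsilon=o(1)$.

By Markov's and Pinsker's inequalities, there is a constant $C$ such that $p_Z(Z)>Cp_Y(Y)$ has probability less than $1/4$ under the product of the two laws. Let $\alpha$ be a median of $p_Y(Y)$. It follows that $\Pr(p_Z(Z)\le C\alpha)\ge1/2$. Hence $|\Omega|\ge1/(3C\alpha)$. Also $|\Omega|\ge2$, as $Z$ is diffuse.

Fix an integer $R\ge12C$ and a point $z_0\in\Omega$. Let $D$ be the $R$-fold sumset of $\Omega-z_0$. In a torsion-free abelian group $|A+B|\ge|A|+|B|-1$, so
$$|D|\ge R|\Omega|/2\ge2/\alpha.$$
Translation by an element of $D$ moves $p_Y$ by at most $2R\varepsilon=o(1)$ in $\ell^1$. The average of these translates is therefore within $o(1)$ of $p_Y$. But this average is everywhere at most $1/|D|\le\alpha/2$, whereas at least half the mass of $p_Y$ lies where $p_Y\ge\alpha$. The distance is thus at least $1/4$, a contradiction. ∎

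**Lemma 12 (Simple System Lemma).** *Let $s,t\in\mathcal P(V)$ with $\operatorname{supp}t\subseteq\operatorname{supp}s$. Suppose that $V\ne0$ has no proper nonzero $t$-critical subspace and is not a $t$-critical line. If $\Delta_t(X)=O(1)$ and $\Delta_s(X)=o(1)$, then $X$ is not diffuse.*

*Proof.* The positive values of $g_t$ are bounded away from zero, since the ranks have finitely many possible values. If $V$ is not $t$-critical, (4.2) gives $\mu_1=O(1)$. Then $H(X)=O(1)$, and $X$ has an atom of mass at least $e^{-H(X)}$.

So assume that $V$ is $t$-critical, that $v=\dim V\ge2$, and that $X$ is diffuse.

*Step 1: balanced subspaces.* For any variable $X'$ in $V$, identity (4.2) bounds the spread $\mu_1-\mu_q$ of its slopes by a constant times $\Delta_t(X')$. The number $H(X')/v$ lies between these two slopes. With $\theta(W)=1-\dim W/v$, Lemma 10 gives a constant $C$ such that
$$H(X'_W)\ge\theta(W)H(X')-C\Delta_t(X')\quad\text{for all }X',W.\tag{4.5}$$
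Call $W$ *balanced* if $H(X_W)=\theta(W)H(X)+O(1)$. By (4.1) and (4.5), balanced subspaces are closed under sum and intersection.

Put $\iota_W=-\log p_{X_W}(X_W)$. We claim that every balanced $W$ satisfies
$$\mathbb E\,|\iota_W-\theta(W)\iota_0|=O(1).\tag{4.6}$$
The variable $\xi=\theta(W)\iota_0-\iota_W$ has mean $O(1)$, so it suffices to bound its positive part. Let $E=\{\xi>0\}$, and assume $p=\Pr(E)>0$. Put $X'=(X\mid E)$ and $\rho=\Pr(E\mid X_W)$. Since $E$ is determined by $X$,
$$pH(X')=\mathbb E[1_E\iota_0]+p\log p,\qquad pH(X'_W)=\mathbb E[1_E\iota_W]+p\log p-\mathbb E[\rho\log\rho].$$
Now (4.5) and (4.4) give $\mathbb E[1_E\xi]\le Cp\Delta_t(X')+1=O(1)$, as claimed.

*Step 2: cancellation.* Suppose that $K,K',G$ are balanced and satisfy
$$K\cap G=K'\cap G,\qquad K+G=K'+G,\qquad J(K,G)+J(K',G)=o(1).$$
We claim that $K=K'$. If not, put
$$P=K+K',\qquad Q=K\cap K',\qquad G'=(G\cap P)+Q.$$
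These subspaces are balanced. By the modular law, $K/Q$, $K'/Q$ and $G'/Q$ are pairwise complementary in $P/Q$. So we can identify $P/Q$ with $\mathbb Q^r\times\mathbb Q^r$, $r\ge1$, in such a way that they are the kernels of $y$, $y+z$ and $z$, respectively.

The pair $(X_G,X_P)$ determines $X_{G'}$, and $K\subseteq P\subseteq K+G$. Thus
$$\mathbb I(X_K;X_{G'}\mid X_P)\le\mathbb I(X_K;X_G\mid X_P)\le J(K,G)=o(1).$$
The same holds for $K'$. By (4.6), both $\iota_K-\iota_P$ and $\iota_{G'}-\iota_P$ are within $O(1)$ of $(r/v)\iota_0$ in $L^1$.

By Markov's inequality, there is a value $\omega$ of $X_P$ given which these four estimates still hold. Condition on it, translate $X$ into $P$, and write its class modulo $Q$ as $(Y,Z)$. Then
$$-\log p_Y(Y)=\iota_K-\iota_P,\qquad-\log p_Z(Z)=\iota_{G'}-\iota_P.$$
Since $X$ is diffuse, $\iota_0\to\infty$ uniformly, so the $L^1$ estimate forces $Z$ to be diffuse. The pair $(Y,Z)$ contradicts Lemma 11.

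*Step 3: tight subspaces.* Take the flag $(G_a)$ and the function $\nu$ of Lemma 10 for $X$. Call $W$ *tight* if $\nu(W)-h(W)=o(1)$. The $G_a$ are tight. By (4.2), so are the $K_i$ with $s_i>0$. Tight subspaces are balanced, because every slope is $H(X)/v+O(1)$.

Call a pair $W,W'$ *aligned* if
$$(W+W')\cap G_a=(W\cap G_a)+(W'\cap G_a)\quad\text{for every }a.$$
The function $\nu$ is modular on an aligned pair. Therefore, by (4.1) and $h\le\nu$, an aligned tight pair has tight sum, tight intersection, and $J=o(1)$.

The condition at index $a$ is automatic if $G_a$ is comparable with $W$ or $W'$. In particular, a pair is aligned if one member lies between two consecutive flag members, endpoints included.

We claim that every tight pair is aligned. Suppose $W,W'$ is not. Take the least $b$ for which $W\cap G_b$ and $W'\cap G_b$ are not aligned, and replace $W,W'$ by these tight subspaces. Put
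$$G=G_{b-1},\qquad Q=(W\cap G)+(W'\cap G),\qquad P=(W+G)\cap(W'+G).$$
The subspace $Q$ is tight by the minimality of $b$. The subspace $P$ is tight because $W+G$ and $W'+G$ are tight and lie between $G_{b-1}$ and $G_b$.

The pair $W,Q$ is aligned, since $(W+Q)\cap G=Q$. The same holds for $W',Q$. Consequently
$$K=(W+Q)\cap P\quad\text{and}\quad K'=(W'+Q)\cap P$$
are tight. Each has intersection $Q$ with $G$ and sum $P$ with $G$, and each is aligned with $G$. Step 2 gives $K=K'$.

Now suppose $w\in W$, $w'\in W'$ and $w+w'\in G$. Then $w\in K$ and $w'\in K'$, so $w+w'\in K\cap G=Q$. Thus $(W+W')\cap G=Q$. Since $W\cap G$ and $W'\cap G$ are aligned, this makes $W,W'$ aligned, a contradiction.

*Step 4: conclusion.* The tight subspaces form a lattice on which $J=o(1)$. By Step 2 this lattice obeys the cancellation law, so it is distributive. The $K_i$ with $s_i>0$ then generate a finite distributive lattice. Its finitely many sum and intersection relations hold for almost all indices of the sequence.

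Finitely many subspaces generating a distributive lattice are coordinate subspaces in a common basis [PP05, Chapter 1, Section 7]. If $\ell_1,\dots,\ell_v$ are the axes of that basis, then
$$0=g_t(V)=\sum_jg_t(\ell_j).$$
Every $\ell_j$ is therefore $t$-critical, contrary to hypothesis. ∎

**Theorem 13 (Rigidity Theorem).** *Let $s,t\in\mathcal P(V)$ with $\operatorname{supp}t\subseteq\operatorname{supp}s$. Suppose that every $t$-critical subspace is $s$-critical and that there is no $t$-critical line. If $\Delta_t(X)=O(1)$ and $\Delta_s(X)=o(1)$, then $X$ is not diffuse.*

*Proof.* We induct on $\dim V$, the case $V=0$ being trivial. Let $W$ be a maximal proper $t$-critical subspace. The system $W$ inherits the hypotheses, and (4.3) applies to both $s$ and $t$.

First suppose that $V/W$ is not a $t$-critical line. By Lemma 12, $X_W$ has an atom $\omega$ of mass bounded away from zero. By (4.3), the variable $(X\mid X_W=\omega)$ has deficits $O(1)$ and $o(1)$. By induction it is not diffuse, so neither is $X$.

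Now suppose that $V/W$ is a $t$-critical line of type $A$. Call $\omega$ *good* if both conditional deficits are at most four times the corresponding deficits of $X$. By (4.3), the good values have total probability at least $1/2$.

Apply the induction hypothesis to the good fiber whose largest conditional atom is smallest. It follows that every good fiber has a point $x(\omega)$ of conditional mass at least a fixed $\rho>0$. The event
$$E=\{X_W\text{ is good and }X=x(X_W)\}$$
has probability at least $\rho/2$. On $E$, the class $X_W$ determines $X$.

For $i\in\operatorname{supp}t\setminus A$ we have $K_i+W=V$, so (4.3) gives $\mathbb I(\phi_iX;X_W)=O(1)$. Hence
$$\Pr(E)H(\phi_iX\mid E)\le\mathbb I(\phi_iX;X_W\mid1_E)\le\mathbb I(\phi_iX;X_W)+\log2=O(1).$$
These maps $\phi_i$ are jointly injective by Lemma 3(3), because $V$ has no $t$-critical line. Thus $H(X\mid E)=O(1)$, and $X$ is not diffuse. ∎

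### 4.3 From Large Sets to the Test

Two more lemmas produce the numbers in (T2). In both, $s$ is feasible. Call a nonempty set $S$ *near extremal* if $|S|\sim\prod_i|\phi_iS|^{s_i}$. Call a coset *heavy* if the proportion of $S$ in it has a positive limit.

**Lemma 14 (Peeling Lemma).** *Let $S$ be near extremal with a heavy coset of a subspace $W$. Let $\ell\subseteq W$ be a critical line of type $A$. Then there are $L>0$ and a near extremal $S'\subset V/\ell$, with a heavy coset of $W/\ell$, such that*
$$|\phi_iS|\sim L^{1_A(i)}|\phi_iS'|\qquad(i\in\operatorname{supp}s).$$

*Proof.* Let $S_r\subset V/\ell$ consist of the cosets containing at least $r$ points of $S$. Choose $r\ge1$ at random with probability $\pi_r=|S_r|/|S|$.

We always have $|\phi_iS_r|\le|\phi_iS|$. For $i\in A$ we also have $\sum_r|\phi_iS_r|\le|\phi_iS|$, because $\phi_i$ is injective on each coset of $\ell$. So the variables
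$$\rho_i=\frac{|\phi_iS_r|}{\pi_r^{1_A(i)}|\phi_iS|}$$
have mean at most $1$. By (1.2) in $V/\ell$ and $s(A)=1$,
$$\prod_i\rho_i^{s_i}\ge\frac{|S|}{\prod_i|\phi_iS|^{s_i}}=1-o(1).$$
Therefore $\mathbb E\sum_is_i(\rho_i-1-\log\rho_i)=o(1)$, and $\rho_i\to1$ in probability whenever $s_i>0$.

Let $p$ be the proportion of $S$ in the heavy coset. The proportion of $S_r$ in its image has mean $p$, so it is at least $p/2$ with probability at least $p/2$. Choose such an $r$ for which also $\rho_i=1+o(1)$ on $\operatorname{supp}s$. Take $S'=S_r$ and $L=1/\pi_r$. The set $S'$ is near extremal because $|S|=L|S'|$ and $s(A)=1$. ∎

The next proof uses Ball's convolution argument (see [BCCT08]) to reduce to the coordinate case of Finner [F92].

**Lemma 15 (Box Lemma).** *If a finite nonempty set $B$ satisfies $|B|=\prod_i|\phi_iB|^{s_i}$, then there are positive integers $m_A$, indexed by the types of critical lines, such that $|\phi_iB|=\prod_{A\ni i}m_A$ for $i\in\operatorname{supp}s$.*

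*Proof.* Let $X,X'$ be independent and uniform on $B$. Then $\Delta_s(X)=0$. We have
$$2H(X)=H(X+X')+H(X\mid X+X'),$$
$$2H(\phi_iX)\ge H(\phi_i(X+X'))+H(\phi_iX\mid X+X').$$
Since deficits are nonnegative, $X$ has deficit zero given any value of $X+X'$.

Let $a$ be a vertex of the convex hull of $B$, and let $b$ be the next point of $B$ along an edge from $a$. Given $X+X'=a+b$, the variable $X$ is uniform on $\{a,b\}$. Its deficit is $g_s(\langle b-a\rangle)\log2$. So every edge direction at $a$ is critical.

These directions span $B-a$. By Lemma 3, $B-a\subset\bigoplus_AV_A$, where $A$ runs over the types of critical lines. The $V_A$ are critical, so for $s_i>0$ the rank $r_i$ is additive on this sum. The kernel of $\phi_i$ on it is therefore $\bigoplus_{A\not\ni i}V_A$. Write $X-a=(X^A)_A$.

Order the types arbitrarily. The chain rule and $s(A)=1$ give
$$0=\Delta_s(X)=\sum_A\sum_{i\in A}s_i\Big[H(X^A\mid X^{A'}:A'<A,\ i\in A')-H(X^A\mid X^{A'}:A'<A)\Big].$$
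Every bracket is nonnegative, so every bracket vanishes, for every order. Thus, for $i\in A$, we may delete the types not containing $i$ from any conditioning of $X^A$ on other components without changing its entropy.

Do this successively for all $i\in A$. No other type contains $A$, so no conditioning remains. Hence the $X^A$ are independent, and $B-a$ is the product of their supports. Let $m_A$ be the size of the support of $X^A$. ∎

*Proof of Theorem 2.* By Propositions 6 and 8, only (b) remains. Suppose it is false for some $d,n$. Then there is a sequence of systems that fail the test, with $M\to\infty$ and with sets $S$ that fit in memory $M$ and satisfy $|S|\sim\gamma M^\sigma$.

The polyhedra and index sets used by the test are constant along the ultrafilter. By (1.2) and the uniqueness of the maximizer $c$, the set $S$ is near extremal for $s^*$, and
$$|\phi_iS|/M\to c_i\quad\text{for every }i.\tag{4.7}$$
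In particular, the uniform variable on $S$ has $s^*$-deficit $o(1)$.

We show by induction that every member $W$ of the chain defining the core has a heavy coset, and is either $V$ or $s^*$-critical. This is clear for $V$. Assume it for $W$, and let $X$ be uniform on the part of $S$ in a heavy coset.

For $s\in\mathcal F(W)$, inequality (1.2) gives $M^\sigma=O(\prod_i|\phi_iS|^{s_i})$. We always have $\sigma(W)\le\sigma$. Together with (4.7), this shows that
$$\sigma(W)=\sigma,\quad\text{and every point of }\mathcal F(W)\text{ vanishes outside }I.\tag{4.8}$$
In particular $s^*\in\mathcal F(W)$. Let $t$ be the average of the vertices of $\mathcal F(W)$. Its support is $I$, and every $t$-critical subspace of $W$ is $s^*$-critical. Moreover,
$$\Delta_t(X)\le\sigma\log M-H(X)=O(1),\qquad\Delta_{s^*}(X)=o(1),$$
where the second estimate follows from (4.3) if $W\ne V$.

By (4.3) again, the same estimates hold for the class of $X$ in $W/T(W)$. That system has no $t$-critical line. Theorem 13 therefore gives a heavy coset of the $s^*$-critical subspace $T(W)$. This completes the induction. Taking $W=U$ in (4.8) proves (T1).

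Now apply Lemma 14, with $s=s^*$, to the lines $U_1,U_2/U_1,\dots,U_u/U_{u-1}$ in turn. We obtain positive numbers $L_j$ and a near extremal $B\subset V/U$ such that
$$c_iM\sim|\phi_iB|\prod_{j:\,i\in A_j}L_j\qquad(i\in I).$$
The heavy coset is now a single point, so $|B|$ is bounded. Hence $|B|$ and the $|\phi_iB|$ are constant, and $B$ gives equality in (1.2). By Lemma 15, $|\phi_iB|=\prod_{A\in\mathcal B:\,i\in A}m_A$ for positive integers $m_A$.

Let $\Lambda\subseteq\mathbb R^I$ be the span of the $1_{A_j}$. We have shown that
$$\big(\log c_i-\log|\phi_iB|\big)_{i\in I}+(\log M)1_I$$
is within $o(1)$ of $\Lambda$. Dividing by $\log M$ shows that $1_I\in\Lambda$. The first summand is constant, so it lies in $\Lambda$ too. This is (T2), contradicting the failure of the test. ∎

**Algorithm 1: Exactness test and tiling**

1. Input: maps $\phi_i$ with $\bigcap_iK_i=0$.
2. Compute $\sigma$, $s^*$, $I$ and $c$.
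3. Set $U\leftarrow V$. While $T(U)\ne U$, set $U\leftarrow T(U)$.
4. If (T1) and (T2) hold, return the parallelepipeds (3.3).
5. Otherwise return the flag parallelepipeds of [DR16].

**Corollary 16.** *Algorithm 1 always returns asymptotically optimal parallelepiped tilings. They are exactly optimal whenever $\limsup_{M\to\infty} F(M)/M^\sigma=\gamma$.*

## 5 Three Cases in Detail

The first two cases show that the independence assumptions of [DR16] are necessary, apart from repeated kernels.

### 5.1 Rank One Maps

**Proposition 17.** *For maps of rank one with no common kernel, exactly optimal tilings exist if and only if there are exactly $d$ distinct kernels.*

*Proof.* Here $\sigma=d$, and the indicator of any $d$ independent maps is optimal [DR16]. Likewise $\sigma(U)\le\dim U$. So if the test passes, then $U=V$. The $A_j$ then partition the maps, and any $d$ independent maps meet each $A_j$ exactly once. Two nonproportional maps extend to such a family. Hence the maps in each $A_j$ share a kernel.

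Conversely, suppose there are $d$ distinct kernels, and let $\ell_j$ be the axes of the dual basis. Then $\sum_jg_s(\ell_j)=1^Ts-d$. So every $\ell_j$ is essential, and Corollary 9 applies. ∎

### 5.2 Rank $d-1$ Maps

**Proposition 18.** *For maps of rank $d-1$ with no common kernel, exactly optimal tilings exist if and only if the distinct kernels are independent.*

*Proof.* Let the kernels span a subspace $K$ of dimension $k\ge2$. Then $\sigma=k/(k-1)$, and weight $1/(k-1)$ on any $k$ independent kernels is optimal [DR16]. Also
$$g_s(W)=(1^Ts-1)\dim W-s(\{i:K_i\subseteq W\}).$$

Suppose the test passes. Then $U$ contains every $K_i$, since a map injective on $U$ would give $\sigma(U)\le1$. By the formula, $U_j$ contains exactly $j$ members of every family of $k$ independent kernels. So $u=k$, and two distinct kernels cannot first appear in the same $U_j$.

Conversely, let $\ell_1,\dots,\ell_k$ be all the distinct kernels. Then $\sum_jg_s(\ell_j)=(k-1)1^Ts-k$, so they are essential. The formula also gives $\mathcal P(W)=\mathcal P(V)$ for every $W\supseteq K$. Thus the core contains $K$, and Corollary 9 applies. ∎

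### 5.3 Three Maps

Three maps have *convolution type* if their kernels intersect pairwise in $0$ but are not independent.

**Theorem 19.** *Let $n=3$ and $\bigcap_iK_i=0$. If the maps do not have convolution type, exactly optimal parallelepipeds exist. If they do, then $\sigma=2$ and $\gamma=1/9$, but*
$$F(M)=\tfrac1{12}M^2+O(M^{3/2}).$$
*In that case there are hexagonal tiles with $\frac1{12}M^2-O(M)$ points that fit in memory $M$ and tile $\mathbb Z^d$ by translation.*

*Proof.* For exact optimality it suffices to find a feasible $s$ and parallelepipeds $S$ with
$$|\phi_iS|\le\Big(\frac{s_i}{1^Ts}+o(1)\Big)M,\qquad|S|\sim\prod_{s_i>0}\Big(\frac{s_iM}{1^Ts}\Big)^{s_i}.\tag{5.1}$$
Indeed, these force $s\in\mathcal F(V)$, so the leading constant is at least $\gamma$. Shrinking $M$ by a factor $1-o(1)$ makes the tile fit. Outside convolution type, one of the following cases applies after relabeling.

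- Exactly $k\ge1$ maps are injective. Give them weight $1/k$, and use a cube with about $M/k$ points.
- The kernels are nonzero and independent. Take $s=(\frac12,\frac12,\frac12)$, and sides of length about $\sqrt{M/3}$ along one vector from each kernel.
- All three pairwise intersections are nonzero. Take $s=(1,1,1)$, and sides of length about $M/3$ along one vector from each intersection.
- Both $K_1$ and $K_2\cap K_3$ are nonzero, and exactly $k\ge1$ of $\phi_2,\phi_3$ are injective on $K_1$. Give these weight $1/k$, and give $\phi_1$ weight $1$. Use the sum of a cube in $K_1$ with about $M/(2k)$ points and a progression in $K_2\cap K_3$ with about $M/2$ points.

Now assume convolution type. Put $D_i=K_i\cap\sum_{j\ne i}K_j$ and $D=\sum_iD_i$. The $D_i$ are nonzero and pairwise complementary in $D$. So on $D\cong\mathbb Q^r\times\mathbb Q^r$ they are the kernels of $x$, $y$ and $x+y$.

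Choose complements $K_i'$ of $D_i$ in $K_i$. The sum $D+K_1'+K_2'+K_3'$ is direct, so $V=D\oplus V'$ for some $V'$ containing the $K_i'$. As these are independent, $(\frac12,\frac12,\frac12)$ is feasible on $V'$.

The subspace $D$ forces $1^Ts\ge2$. Any two maps are jointly injective, so $(\frac23,\frac23,\frac23)$ is feasible on $V$. This gives $\sigma=2$ and $\gamma=1/9$.

Take three sets in $\mathbb Q^r$ of sizes $a_1\le a_2\le a_3$, and let $N$ count the triples from them with sum zero. We claim
$$N\le\tfrac34(a_1a_2a_3)^{2/3}+\tfrac14.\tag{5.2}$$
If $a_3\ge a_1+a_2$, then $N\le a_1a_2\le(a_1a_2a_3/2)^{2/3}$, which suffices.

Otherwise, let $\rho(w)$ count the representations of $w$ as a sum from the first two sets. Pollard's theorem [P74], transferred from $\mathbb Z/p\mathbb Z$ for a large prime $p$, states that
$$\sum_w\min(\tau,\rho(w))\ge\tau(a_1+a_2-\tau)\quad\text{for integers }0\le\tau\le a_1.$$
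Hence $N\le\tau a_3+a_1a_2-\tau(a_1+a_2-\tau)$. Taking $\tau=\lfloor(a_1+a_2-a_3)/2\rfloor$ gives
$$4N-1\le2\sum_{i<j}a_ia_j-\sum_ia_i^2\le3(a_1a_2a_3)^{2/3}.$$
The last step is Schur's inequality followed by AM–GM, with $x_i=a_i^{2/3}$:
$$\sum_i x_i^3+3x_1x_2x_3\ge\sum_{i\ne j}x_i^2x_j\ge2\sum_{i<j}(x_ix_j)^{3/2}.$$

Let $S$ fit in memory $M$, and let $\bar S$ be its projection to $V'$. Let $f_i(\zeta)$ count the points of $\phi_iS$ above $\zeta\in V'/K_i'$. Apply (5.2) to each fiber of $S$, and then (1.1) and (1.2) on $V'$:
$$|S|\le\tfrac34\sum_{z\in V'}\prod_if_i(\phi_iz)^{2/3}+\tfrac14|\bar S|\le\tfrac34(M/3)^2+\tfrac14(M/3)^{3/2}.$$

For the tiling, choose nonzero integer vectors $v_1\in D_1$ and $v_2\in D_2$ with $v_1-v_2\in D_3$. The hexagon $|x|,|y|,|x+y|\le R$ tiles the plane under the lattice generated by $(R,R)$ and $(2R,-R)$. For a positive integer $R$, it therefore contains representatives of all $3R^2$ cosets of that lattice in $\mathbb Z^2$.

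Map these representatives to $xv_1+yv_2$. The resulting set tiles $\mathbb Z^d$, and each of its images has at most $2R+1$ points. Take $R=\lfloor(M-3)/6\rfloor$. ∎

For four or more maps that fail the test, we do not determine the true leading constant, or prove that $F(M)/M^\sigma$ converges.

## Appendix A: Examples

### A.1 Separating the Scales

On $\mathbb Z^4$, take the five maps
$$(x,z),\quad(x,w),\quad(x+z,w),\quad(y,z),\quad(y,w).$$
The coordinate flag in the order $x,y,z,w$ has rank increments on the sets $\{1,2,3\}$, $\{4,5\}$, $\{1,4\}$ and $\{2,3,5\}$. The vector
$$s=(\sqrt2-1)\big(1,\tfrac1{\sqrt2},\tfrac1{\sqrt2},\sqrt2,1\big)$$
gives each set weight $1$. It is therefore feasible, as in Corollary 9, and its sum is $2$.

A coordinate box with all sides of order $\sqrt M$ is asymptotically optimal. It loses a constant factor, because $x+z$ takes $L_x+L_z-1$ values. Instead put $N=M/(2+2\sqrt2)$ and use the sides
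$$L_x\sim N^{2/3},\quad L_y\sim\sqrt2N^{2/3},\quad L_z\sim N^{1/3},\quad L_w\sim N^{1/3}/\sqrt2.$$
Now $L_z=o(L_x)$, and (5.1) holds. So these boxes attain $\gamma=(2+2\sqrt2)^{-2}$.

### A.2 An Arithmetic Obstruction

On $\mathbb Z^3$, take the maps $x$, $(x,z)$, $(y,z)$, together with $q\ge1$ copies of $y$. The optimal face consists of the $s\ge0$ with
$$s_1+s_2=1,\qquad s_3+\dots+s_{q+3}=1,\qquad s_2+s_3\ge1.$$
The core is the $(x,y)$-plane, (T1) holds, and $\mathcal B=\{\{2,3\}\}$. The first-order conditions give $s_2^*/s_1^*=s_3^*/s_4^*=\sqrt q$. So (T2) asks precisely that the side in the $z$ direction have length $\sqrt q$.

Exactly optimal tilings therefore exist if and only if $q$ is a perfect square.
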